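# Exact minimax optimality of the Holm–Šidák procedure for any number of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial may test several claims when one effect is expected to be substantial and the others may be adverse. Li and Dong (2026) characterised the monotone procedure that minimises the largest power loss, or regret, for two such claims. We ask whether one familiar procedure can be exactly minimax for every number $K$ of claims. For independent normal statistics and $\alpha\le0.05$, we prove that the Holm–Šidák step-down procedure has this property once the non-target means may lie an explicit finite distance below zero. Among all nonrandomised monotone procedures with strong familywise error control, it is uniquely optimal at every target effect above an explicit bound. At $\alpha=0.025$, a distance of 1.09 standard errors suffices for all $K$, and 0.50 suffices for $K\le10$. Below 0.28, the procedure is not minimax for any $K\ge2$. For fixed $K$ and $\alpha\to0$, the critical distance is asymptotic to $\log 2/\Phi^{-1}(1-\alpha)$. The proof combines induction on $K$ with a dimension-free inequality for monotone events.

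## 1. Introduction

A treatment studied in several disjoint populations may work in one and be ineffective or harmful in others. If the responsive population were known, its hypothesis could be tested at the full level $\alpha$. Familywise error control gives up part of that power. Li and Dong (2026) call the shortfall regret and minimise its maximum over ranges of target and non-target effects.

For two hypotheses, they reduce the problem to one intersection test and determine when a step-up procedure is minimax. Their computations also show the preferred boundary moving towards closed max-$Z$ as the non-target range widens. They do not prove that closed max-$Z$ is ever exactly optimal, and they leave larger families open. Under independence, closed max-$Z$ is the step-down procedure of Holm (1979) with the critical values of Šidák (1967).

The closest optimality result for this procedure is due to Lehmann, Romano and Shaffer (2005). Under a stronger notion of monotonicity, they prove a sequence of maximin properties, each constrained by the preceding one. Their nuisance means are unbounded below. In the least-favourable limit with one false hypothesis, the other statistics therefore disappear and only the first step affects power. Gordon and Salzman (2008) prove optimality of Holm's procedure within a class of step-down procedures under arbitrary dependence.

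Other work optimises power at finite alternatives. Rosset et al. (2022) give a dual characterisation of optimal procedures, and Dubey and Huo (2026) compute its multipliers for general $K$ when all false hypotheses share a specified alternative. For coordinatewise monotone procedures, Heller, Krieger and Rosset (2023) solve two-hypothesis problems. Karmakar, Heller and Rosset (2025) optimise the global intersection test with the other tests fixed, and propose a heuristic for the whole hierarchy.

These results do not identify the minimax-regret procedure for more than two hypotheses. At finite non-target means, all $2^K-1$ local tests affect power, and the best choice of each depends on the others. We ask whether the step-down procedure can nevertheless be exactly optimal, and whether the required non-target range must grow with $K$.

We obtain three results. First, a range that does not depend on $K$ makes the Holm–Šidák procedure the unique minimax rule, so that one scalar criterion determines all its steps. Second, some positive range is necessary for every $K$. Third, the necessary and sufficient ranges have the same order as $\alpha\to0$, uniformly in $K$, and the same leading constant for fixed $K$.

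Section 2 formulates the problem and Section 3 states the results. Section 4 evaluates the thresholds and Section 5 discusses their scope. Complete proofs are in the supplement.

## 2. Statistical formulation and regret objective

Let $X_i\sim N(\mu_i,1)$, $i=1,\ldots,K$, be independent, and consider $H_i:\mu_i\le0$. Throughout, $0<\alpha\le0.05$. Write $\Phi,\varphi$ for the standard normal distribution function and density, $P_0$ for the law at $\mu=0$, and
$$
\lambda=\varphi/\Phi,\qquad \tau=-\log(1-\alpha),\qquad c_m=\Phi^{-1}\{(1-\alpha)^{1/m}\},\qquad c=c_1 .
$$
Let $\mathcal D_K$ consist of the Borel, $\{0,1\}$-valued, coordinatewise nondecreasing decisions $D=(D_1,\ldots,D_K)$ whose familywise error rate is at most $\alpha$ at every $\mu\in\mathbb R^K$. No symmetry or stepwise form is assumed.

The Holm–Šidák procedure $D^*\in\mathcal D_K$ rejects $H_j$ when $\max_{i\in B}X_i\ge c_{|B|}$ for every index set $B$ containing $j$. Equivalently, it compares the statistics, in decreasing order, with $c_K,c_{K-1},\ldots$ and stops at the first failure.

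### 2.1 Planning states

Fix a compact interval $I\subset(0,\infty)$ and an offset bound $\varepsilon\ge0$. A state $\theta=(j,\mu)$ names a target hypothesis and a mean vector. The planning set and the regret are
$$
\Theta=\{(j,\mu):\mu_j\in I,\ |\mu_i|\le\varepsilon\text{ for }i\ne j\},\qquad
R(\theta;D)=\Phi(\mu_j-c)-P_\mu(D_j=1).
$$
We minimise $\sup_\Theta R(\theta;D)$ over $\mathcal D_K$. For $K=2$, this is the problem of Li and Dong with zero correlation and common ranges.

By monotonicity, regret at a given target effect $h$ is largest when all non-target means equal $-\varepsilon$. Write $P_{j,h}$ for this law and
$$
W(h;D)=\frac1K\sum_{j=1}^K P_{j,h}(D_j=1)
$$
for the average worst-case target power.

### 2.2 Reduction to conditional error constraints

The following form of Proposition 2.1 of Karmakar et al. (2025) is convenient for induction.

**Proposition 1 (Conditional error control).** *A nonrandomised monotone procedure belongs to $\mathcal D_K$ if and only if*
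$$
P_0\Bigl\{\max_{j\in B}D_j(X_B,x_{B^c})=1\Bigr\}\le\alpha \tag{1}
$$
*for every nonempty index set $B$ and every fixed $x_{B^c}$.*

In particular, $D_j=0$ when $X_j<c$. Moreover, fixing one statistic and discarding its decision turns a member of $\mathcal D_K$ into a member of $\mathcal D_{K-1}$.

## 3. Minimax optimality of the step-down procedure

### 3.1 The minimax rule and its least-favourable states

Let $c'=\Phi^{-1}\{(1-\alpha)^2\}$ and $\zeta=(1-\alpha)\{\lambda(c')-\lambda(c)\}/\alpha$. The constant $\zeta$ is close to $c$ at conventional levels. Define
$$
\varepsilon_K=\min\left[\frac2\zeta,\ \max\left\{\frac{\log2+(K-1)\tau}{\zeta},\ \frac32(K-1)\tau\right\}\right],
\qquad h_K=7K\lambda(c_K). \tag{2}
$$
Thus $\varepsilon_K\le2/\zeta$ for every $K$.

**Theorem 1 (Exact optimality for every $K$).** *Let $K\ge2$ and $\varepsilon\ge\varepsilon_K$. For every $h\ge h_K$ and every $D\in\mathcal D_K$,*
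$$
W(h;D)\le W(h;D^*), \tag{3}
$$
*with equality only if $D=D^*$ almost everywhere.*

*If $I\subset[h_K,\infty)$, then $D^*$ is, up to null sets, the unique minimax-regret procedure and the unique maximin-power procedure in $\mathcal D_K$. The uniform prior on the $K$ states with laws $P_{j,h_*}$ is least favourable, where $h_*$ maximises the regret of $D^*$ over $I$.*

The optimal rule depends on neither the target effect nor the offset bound within these ranges. The restriction on $h$ is mild, since $h_K\sim7\tau c_K$ as $K\to\infty$, whereas power one half at the first step requires $h=c_K$.

For minimax regret, the restriction can usually be removed. Given the other statistics, $D_j^*$ compares $X_j$ with one of $c_1,\ldots,c_K$. Its regret is therefore a mixture of the functions $\Phi(h-c)-\Phi(h-c_m)$, each of which is nondecreasing for $h\le c$ and vanishes at infinity. It attains its maximum at some $h\ge c$. Hence, when $\varepsilon\ge\varepsilon_K$ and $h_K\le c$, (3) makes $D^*$ uniquely minimax over all positive target effects.

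### 3.2 Sharing null probability among rejections

A competitor can exploit the fact that several simultaneous rejections count as a single familywise error. If the null probability of a sample point is shared equally among its rejections, a target rejected together with $V$ others bears a fraction $1/(1+V)$ of it. The next result shows that an adverse shift cancels this saving.

Put $\Gamma=2/(1-\alpha)$ if $\zeta\varepsilon\ge2$, and $\Gamma=e^{(K-1)\tau}$ otherwise.

**Proposition 2 (Sharing inequality).** *Let $\varepsilon\ge\varepsilon_K$ and $n<K$. Let $P$ and $Q$ be the laws of $n$ statistics with all means $0$ and all means $-\varepsilon$, respectively, both conditioned on $X_i<u_i$ for all $i$, where $c\le u_i<\infty$. Let $V$ be the number of rejections of any member of $\mathcal D_n$. For every Borel set $S$ with a coordinatewise nondecreasing indicator,*
$$
Q(S)\le\Gamma\,E_P\!\left[\frac{1_S}{1+V}\right]. \tag{4}
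$$
*If $P(S)\le1/2$, the factor $\Gamma$ can be replaced by one.*

For $\varepsilon\ge2/\zeta$, the inequality holds in every dimension. The reason is that (1) makes rejections unlikely in any block of coordinates, whatever the other coordinates are. An event on which many hypotheses are rejected must therefore be sensitive to many blocks, and its probability falls quickly when all the means are lowered.

The proof of Theorem 1 conditions on the most significant non-target statistic, which gives a problem of the same kind with one hypothesis fewer. Proposition 2 then bounds the power gained inside the acceptance region of $D^*$ by the power lost outside it. The first-order terms agree, and the second-order term favours $D^*$.

### 3.3 When the step-down procedure is not optimal

Let $\varepsilon_->0$ be the unique solution of
$$
\frac{\lambda(c_2+\varepsilon_-)}{\lambda(c_2)}=\frac1{1+\sqrt{1-\alpha}}. \tag{5}
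$$

**Theorem 2 (Necessity of an adverse range).** *Let $K\ge2$ and $0\le\varepsilon<\varepsilon_-$. For every compact $I\subset(0,\infty)$, some $D\in\mathcal D_K$ satisfies $P_{j,h}(D_j=1)>P_{j,h}(D_j^*=1)$ for all $j$ and all $h\in I$. Hence $D^*$ is neither minimax nor maximin.*

The improvement adds a small square at the corner of each pairwise rejection region and shortens its two arms. It is a counterpart of the corner deletion that Li and Dong use to assess step-up rules.

**Corollary 1 (The critical offset).** *As $\alpha\to0$,*
$$
c\,\varepsilon_-\to\log2,\qquad c\,\sup_K\varepsilon_K\to2 .
$$
*If $K\alpha c\to0$, and in particular if $K$ is fixed, then $c\,\varepsilon_K\to\log2$.*

For fixed $K$, the transition thus occurs asymptotically where the adverse shift halves the chance that a non-target statistic is significant. Beyond this point, a region that rejects two hypotheses at once no longer yields more target power per unit of null probability than a region that rejects one.

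## 4. Numerical illustration

Table 1 evaluates (2) and (5). At $\alpha=0.025$ with up to ten populations, allowing harm of half a standard error in the non-target populations makes the Holm–Šidák procedure exactly optimal. For comparison, the two-hypothesis examples of Li and Dong use offset bounds from 0.10 to 0.80. At each tabulated level, $h_K<c$ for $K\le1000$, so the minimax conclusion covers all positive target effects.

**Table 1.** Necessary offset bound, sufficient offset bounds and target-effect bounds, in standard errors. The first is rounded down and the others are rounded up.

| $\alpha$ | $\varepsilon_-$ | $\varepsilon_2$ | $\varepsilon_5$ | $\varepsilon_{10}$ | $2/\zeta$ (all $K$) | $h_{10}$ | $h_{1000}$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.31 | 0.48 | 0.58 | 0.74 | 1.28 | 1.04 | 1.48 |
| 0.025 | 0.28 | 0.39 | 0.43 | 0.50 | 1.09 | 0.56 | 0.76 |
| 0.005 | 0.23 | 0.29 | 0.30 | 0.31 | 0.82 | 0.13 | 0.17 |

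## 5. Discussion

Under the conditions of Theorem 1, step-up, weighted and combination-based modifications of the Holm–Šidák procedure all increase its worst regret if they remain in $\mathcal D_K$ and differ from it on a set of positive probability. This conclusion needs only a bounded range of adverse effects, however many hypotheses are tested.

The restriction to nonrandomised rules cannot be dropped for all $K$. Rejecting every hypothesis with probability $\alpha$ has regret at most $1-\alpha$, whereas the regret of $D^*$ at $h=c_K/2$ tends to one as $K\to\infty$.

We have not determined the exact threshold between $\varepsilon_-$ and $\varepsilon_K$, or whether the constant $\log2$ holds uniformly in $K$. The proof also uses independence, so it does not settle the correlated examples of Li and Dong.

---

# Supplementary material

## S1. Validity and the exponential scale

*Proof of Proposition 1.* Set $\mu_B=0$ and let the other means tend to infinity. Then $X_{B^c}\ge x_{B^c}$ with probability tending to one, independently of $X_B$. Monotonicity and familywise error control give (1). Conversely, let $B$ index the true hypotheses and condition on $X_{B^c}$. By monotonicity, the conditional error probability is largest at $\mu_B=0$, where (1) bounds it. ∎

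Put $Y_i=-\log\Phi(X_i)$ and $x(y)=\Phi^{-1}(e^{-y})$. Under $P_0$ the $Y_i$ are standard exponential. Decisions are now nonincreasing, so rejection regions are lower sets, and $D_j=0$ when $y_j>\tau$. With $a_m=\tau/m$,
$$
D_j^*=\prod_{B\ni j}1\Bigl\{\min_{i\in B}y_i\le a_{|B|}\Bigr\}. \tag{S1}
$$
We write $D^*$ for this procedure in any dimension.

Let $\Lambda(y)=\lambda(x(y))$. Then $x'=-1/\Lambda$ and $\Lambda'=x+\lambda(x)$. The function $x+\lambda(x)$ is positive and increasing, so $\Lambda$ is increasing and concave, with $\Lambda(0+)=0$. Consequently $m\Lambda(a_m)$ increases with $m$, and $h\ge h_K$ implies $h\ge7m\Lambda(a_m)$ for every $m\le K$.

A target coordinate has density $f(y)=\exp\{-y+hx(y)-h^2/2\}$, and
$$
f(y')\le f(y)\exp[-\{1+h/\Lambda(y')\}(y'-y)],\qquad y<y'. \tag{S2}
$$
A non-target coordinate has survival function $\overline G(y)=\Phi(x(y)+\varepsilon)$, density $g$, and hazard
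$$
\kappa(y)=\lambda(x(y)+\varepsilon)/\lambda(x(y))\le1 .
$$

We have $\zeta=(1-\alpha)\{\Lambda(2\tau)-\Lambda(\tau)\}/\alpha$ and $\alpha\le\tau\le\alpha/(1-\alpha)$. Concavity therefore gives
$$
(1-\alpha)c'\le\zeta\le\Lambda'(\tau)=c+\lambda(c). \tag{S3}
$$
Since $\alpha\le0.05$, we have $\tau<0.052$, $c>1.64$ and $c'>1.29$. Hence $\zeta c>2$.

Sections S2–S4 assume $\varepsilon\ge\varepsilon_K$, and Section S4 also assumes $h\ge h_K$. Put $\kappa_0=\exp\{-\min(\zeta\varepsilon,2)\}$. Then
$$
\Gamma\ge1,\qquad \kappa_0\Gamma\le\tfrac12,\qquad \kappa(y)\le\kappa_0,\qquad y\kappa'(y)\le\kappa_0\qquad(0<y\le\tau). \tag{S4}
$$
The first two inequalities follow from (2) and the definition of $\Gamma$. For the third,
$$
-\log\kappa(y)=\int_0^\varepsilon\{x+t+\lambda(x+t)\}\,dt\ge\varepsilon\Lambda'(\tau)\ge\zeta\varepsilon .
$$
Finally, $\kappa'/\kappa=\{\varepsilon+\lambda(x+\varepsilon)-\lambda(x)\}/\Lambda\le\varepsilon/(cy)$, because $\lambda$ decreases and $\Lambda(y)\ge cy$. Thus $y\kappa'\le(\zeta\varepsilon/2)e^{-\zeta\varepsilon}\le\kappa_0$.

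## S2. A differential inequality for monotone events

For $b\in(0,\tau]^n$, let $Q_t^b$ be the law of $Y$ when all means equal $-t$, conditioned on $Y>b$ coordinatewise. A scalar $b$ denotes a constant vector. These product laws increase stochastically in $t$ and in $b$. Write $P^b=Q_0^b$ and $Q^b=Q_\varepsilon^b$. The law $P^b$ is $P_0$ translated by $b$, so the bound (1) also holds under $P^b$.

On $[0,1]$, define the continuous functions
$$
J(p)=(1-p)\{\Lambda(\tau-\log(1-p))-\Lambda(\tau)\},\qquad
T(p)=\min\Bigl\{p,\frac{\alpha(1-p)}{1-\alpha}\Bigr\}=p-\frac{(p-\alpha)_+}{1-\alpha}.
$$
With $w(p)=\varphi[\Phi^{-1}\{(1-\alpha)(1-p)\}]/(1-\alpha)$, we have $J=w-(1-p)\lambda(c)$ and $J''=w''=-1/w$. Thus $J$ and $w$ are concave. Since $J(0)=J(1)=0$ and $J(\alpha)=\zeta\alpha$, it follows that $J\ge\zeta T$.

The next lemma combines a formula of the type of Russo (1981) with the tensorisation argument of Latała and Oleszkiewicz (2000), which we reproduce. Related inequalities for shifts of monotone sets appear in Bobkov (1997) and Keller, Mossel and Sen (2012).

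**Lemma S1.** *Let $S$ be a lower set, $q(t)=Q_t^b(S)$ and $M_B=Q_t^b(S\mid Y_{B^c})$. If the random set $B$ contains each index independently with probability $\rho$, then*
$$
-\rho\,q'(t)\ge E\,J(M_B),\qquad t\ge0. \tag{S5}
$$
*In particular, $-q'\ge J(q)$. With $p=P^b(S)$,*
$$
Q^b(S)\le p-T(p)/2. \tag{S6}
$$

*Proof.* First take one coordinate and $S=(0,y]$ with $y>b$. Put $y_t=-\log\Phi(x(y)+t)$, and define $b_t$ likewise. Then $dy_t/dt=-\Lambda(y_t)$ and $q=1-e^{-(y_t-b_t)}$. Since $b_t\le\tau$ and $\Lambda$ is concave,
$$
-q'=(1-q)\{\Lambda(b_t-\log(1-q))-\Lambda(b_t)\}\ge J(q).
$$
In $n$ coordinates, the probability of $S$ is smooth in the $n$ means, and every one-dimensional section of $S$ is a lower interval. Differentiating in each mean gives $-q'\ge\sum_iEJ(M_{\{i\}})$.

The functional $\mathcal E(Z)=J(EZ)-EJ(Z)$ is convex on random variables with values in $[0,1]$. Indeed, for $Z$ bounded away from the endpoints, its second derivative in a bounded direction $H$ is
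$$
E\{H^2/w(Z)\}-(EH)^2/w(EZ).
$$
This is nonnegative by the Cauchy–Schwarz inequality and the bound $Ew(Z)\le w(EZ)$. Continuity covers the endpoints.

Let $\mathcal E_i$ denote this functional applied in coordinate $i$ alone. For $i\notin B$, Jensen's inequality gives
$$
EJ(M_{B\cup\{i\}})-EJ(M_B)=E\,\mathcal E_i(M_B)\le E\,\mathcal E_i(1_S)=EJ(M_{\{i\}}).
$$
Hence $EJ(M_B)\le\sum_{i\in B}EJ(M_{\{i\}})$ for fixed $B$. Averaging over $B$ proves (S5), and $\rho=1$ gives $-q'\ge J(q)$.

Finally, $T$ is 1-Lipschitz, so $d(t)=p-q(t)$ satisfies $d'\ge\zeta\{T(p)-d\}$. Therefore $d(\varepsilon)\ge(1-e^{-\zeta\varepsilon})T(p)\ge T(p)/2$. ∎

## S3. The sharing inequality

*Proof of Proposition 2.* On the exponential scale, $P=P^b$, $Q=Q^b$ and $S$ is a lower set. Put $A=E_P[1_S/(1+V)]$. The cases $n=0$ and $A=0$ are trivial.

*Case 1: $\zeta\varepsilon\ge2$.* Rescale time by writing $q(r)=Q^b_{r/\zeta}(S)$, so that $Q(S)\le q(2)$. Let $V_B$ count the rejections in $B$.

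The conditional probability $M_B$ is nonincreasing in both $t$ and $Y_{B^c}$. For fixed $B$, the expectation $E(M_B-\alpha)_+$ is therefore largest at $t=0$. There, (1) shows that it is at most $P(S\cap\{V_B=0\})$. Average over $B$, and use (S5) and $J\ge\zeta T$. At every $r$ this gives
$$
q+\rho q'\le\frac{E_P[1_S(1-\rho)^V]}{1-\alpha},\qquad 0<\rho<1 .
$$
Put $\bar A=A/(1-\alpha)$. Integrating over $0<\rho<\rho_0$, where $\rho_0\le1$, yields
$$
\rho_0q+\rho_0^2q'/2\le\bar A .
$$
Whenever $q>2\bar A$, the choice $\rho_0=2\bar A/q$ gives $(1/q)'\ge1/(2\bar A)$. If $q(1)>2\bar A$, this bound would hold throughout $[0,1]$ and imply $1/q(1)\ge1/(2\bar A)$, a contradiction. Hence $q(1)\le2\bar A$, which proves (4).

Now suppose that $q(0)\le1/2$. We use $-q'\ge T(q)$.

If $A<\alpha/2$, then $q(r)\le\alpha/(1-\alpha)$ for $r\ge1$. There $T(q)\ge q(1-q)\ge0.94q$, so
$$
q(2)\le2e^{-0.94}A/0.95<A .
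$$
If $A\ge\alpha/2$, we may assume $q(2)>\alpha/2$. Then $q\in[\alpha/2,1/2]$ throughout $[0,2]$, and $T\ge\alpha/2$ on that interval. Therefore
$$
q(2)\le q(0)-\alpha\le P(S\cap\{V=0\})\le A .
$$

*Case 2: $\zeta\varepsilon<2$.* Here $\Gamma\ge e^{n\tau}$, and (2) gives $e^{2\varepsilon/3}\ge\Gamma$. Let $N$ count the coordinates with $Y_i\le\tau$, so that $V\le N$.

Consider the product law whose $i$th hazard is $\kappa_0$ on $(b_i,\tau]$ and one thereafter. It is stochastically smaller than $Q$. Its density relative to $P$ is at most $\Gamma\kappa_0^N$, which for $N\ge1$ is at most $2^{-N}\le1/(1+V)$. Since $S\cap\{N\ge1\}$ is a lower set,
$$
Q(S\cap\{N\ge1\})\le E_P[1_S1\{N\ge1\}/(1+V)] .
$$
On the remaining event $V=0$, and
$$
Q(S\cap\{N=0\})\le Q^\tau(S)\le P^\tau(S)\le\Gamma P(S\cap\{N=0\}).
$$
Adding the two bounds proves (4).

If $P(S)\le1/2$, then $P^\tau(S)\le1/2$. Also $2J(1/2)\ge\lambda(0)-\lambda(c)>0.79-0.11>2/3$, so concavity gives $J(p)\ge2p/3$ on $[0,1/2]$. By Lemma S1, $Q^\tau(S)\le e^{-2\varepsilon/3}P^\tau(S)$. This removes the factor $\Gamma$. ∎

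Write $P_j,E_j$ for probability and expectation with target $j$, in the dimension under consideration. For a procedure $D$, let $\mathcal R=\{\max_jD_j=1\}$. Let $\mathcal R^{i,y}$ be the section of $\mathcal R$ at $y_i=y$, and let $D^{i,y}$ be the procedure for the other hypotheses obtained by fixing $y_i=y$. When $P^b$ or $Q^b$ is applied to such a section, the $i$th entry of $b$ is omitted.

**Corollary S1.** *Let $D\in\mathcal D_n$, $n\le K$, and $0<a\le b_j\le\tau$ for all $j$. Then*
$$
\sum_jP_j(D_j=1,\ Y>b)\le\Gamma f(a)\overline G(a)^{n-1}P^b(\mathcal R). \tag{S7}
$$
*The factor $\Gamma$ can be replaced by one if $P^b(D_j=1\mid Y_j=y)\le1/2$ for all $j$ and all $y>b_j$.*

*Proof.* By (S2), the $j$th term is at most
$$
f(a)\overline G(a)^{n-1}\int_{b_j}^\infty e^{-(y-b_j)}Q^b(D_j=1\mid Y_j=y)\,dy .
$$
Apply Proposition 2 to the section of $\{D_j=1\}$ and the procedure $D^{j,y}$. The integral is then at most $\Gamma E_{P^b}[D_j/\sum_iD_i]$, with $0/0=0$. These expectations sum to $P^b(\mathcal R)$, a standard identity for unions used, for example, by de Caen (1997). The last assertion follows in the same way. ∎

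## S4. Induction on the number of hypotheses

For $D\in\mathcal D_m$ and $z\ge0$, define the truncated power deficit
$$
\Delta_m(z;D)=\sum_{j=1}^mE_j\bigl[(D_j^*-D_j)1\{Y_{-j}>z\}\bigr],
$$
where $Y_{-j}$ omits coordinate $j$. By (S1), fixing any coordinate of $D^*$ at $y\le a_m$ gives $D^*$ for $m-1$ hypotheses. Conditioning on the smallest non-target coordinate therefore shows that, for $m\ge2$ and $0\le z\le z'\le a_m$,
$$
\Delta_m(z;D)=\Delta_m(z';D)+\sum_{i=1}^m\int_z^{z'}\Delta_{m-1}(y;D^{i,y})g(y)\,dy. \tag{S8}
$$

**Proposition S1.** *If $m\le K$, $D\in\mathcal D_m$ and $0\le z\le a_{m+1}$, then $\Delta_m(z;D)\ge0$. Equality implies that $D_j=D_j^*$ almost everywhere on $\{y_{-j}>z\}$, for each $j$.*

*Proof.* For $m=1$ this follows from $D_1\le1\{y_1\le\tau\}$. Let $m\ge2$, assume the result in smaller dimensions, and put $a=a_m$.

*Step 1: gains and losses.* For $D'\in\mathcal D_n$, define
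$$
U(D')=\frac{\sum_jP_j(D'_j=1,\ Y>a)}{f(a)\overline G(a)^{n-1}},\qquad
L(D')=\frac{\sum_jP_j(D'_j=0,\ Y_j\le a,\ Y_{-j}>a)}{f(a)\overline G(a)^{n-1}}.
$$
Write $U=U(D)$ and $L=L(D)$. Both quantities vanish for $D^*$ in dimension $m$. In dimension $m-1$, $L(D^*)=0$, and we put $C=U(D^*)$. It follows that
$$
\begin{aligned}
\Delta_m(a;D)&=f(a)\overline G(a)^{m-1}(L-U),\\
\Delta_{m-1}(a;D^{i,y})&=f(a)\overline G(a)^{m-2}\{C-U(D^{i,y})+L(D^{i,y})\}\ge0 .
\end{aligned}\tag{S9}
$$
The last inequality holds for every $y>0$ by the induction hypothesis.

In dimension $m-1$, the procedure $D^*$ makes a rejection with $P^a$-probability $1-e^{-(m-1)(a_{m-1}-a)}=1-e^{-a}$. Thus $C\le\Gamma(1-e^{-a})$ by (S7). With $\beta=C\kappa(a)$, (S4) gives
$$
\beta\le\kappa_0C\le\tfrac12\min(a,\alpha),\qquad \beta\le0.013. \tag{S10}
$$

For $y\le a$ we have $\Delta_{m-1}(y;D^{i,y})\ge\Delta_{m-1}(a;D^{i,y})$. This is an equality when $m=2$. Otherwise it follows from (S8) in dimension $m-1$ and the hypothesis in dimension $m-2$. Also, $g(y)/\overline G(a)\ge\kappa(y)$ for $y\le a$. Taking $z'=a$ in (S8) and using (S9) now gives
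$$
\frac{\Delta_m(z;D)}{f(a)\overline G(a)^{m-1}}\ge L+Z-U,\qquad
Z=\sum_i\int_{a_{m+1}}^a\kappa(y)\{C-U(D^{i,y})\}_+\,dy. \tag{S11}
$$
We bound $L+Z$ and $U$ in terms of $s=P^a(\mathcal R)\le\alpha$.

*Step 2: a lower bound for the loss.* For $y\le a$, put $q_i(y)=P^a(\mathcal R^{i,y})$, and let
$$
\sigma=\sum_i\int_0^a\{1-q_i(y)\}e^{m(a-y)}\,dy .
$$
The set $O=\{Y>a\}$ has null probability $e^{-ma}=1-\alpha$, and $P_0(\mathcal R)\le\alpha$. Conditioning on the smallest coordinate gives
$$
e^{-ma}s=P_0(\mathcal R\cap O)\le P_0(O^c\setminus\mathcal R)
=\sum_i\int_0^ae^{-my}\{1-P^y(\mathcal R^{i,y})\}\,dy\le e^{-ma}\sigma .
$$
Hence $s\le\sigma$.

By (S6) and (S7),
$$
L\ge\sum_i\int_0^a\frac{f(y)}{f(a)}\{1-q_i+T(q_i)/2\}\,dy,\qquad U(D^{i,y})\le\Gamma q_i(y).
$$
For $0\le k\le\kappa_0$ and $0\le q\le1$,
$$
T(q)/2+k(C-\Gamma q)_+\ge kC(1-q).
$$
For $q\le\alpha$ this follows from $T(q)=q$ and $k\Gamma\le1/2$. For $q>\alpha$ it follows from $T(q)\ge\alpha(1-q)$ and $kC\le\alpha/2$. Since $f(y)\ge f(a)$, we obtain
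$$
L+Z\ge\sum_i\int_0^a\{1-q_i(y)\}\left[\frac{f(y)}{f(a)}+C\kappa(y)1\{y>a_{m+1}\}\right]dy. \tag{S12}
$$

Put $u=m(a-y)\in[0,\tau]$. By (S2) and $h\ge7m\Lambda(a)$, the first term in square brackets is at least $e^{7u}$. The second is at least $\beta-3u/4$. Indeed, if $y\le a_{m+1}$, then $u\ge2a/3$ while $\beta\le a/2$. If $y>a_{m+1}$, then $y\ge2a/3$, and (S4) and (S10) give
$$
\beta-C\kappa(y)\le C\kappa_0(a-y)/y\le3(a-y)/4\le 3u/4 .
$$
The bracket is therefore at least
$$
e^{7u}+\beta-3u/4\ge e^u\{1+6u+\beta(1-u)-3u/4\}\ge e^u(1+\beta+5.2u).
$$
In the variable $u$, the measure $\sum_i(1-q_i)e^u\,dy$ has mass $\sigma$ and density at most $e^\tau\le1/0.95$. Its first moment is thus at least $0.95\sigma^2/2$. As $\sigma\ge s$,
$$
L+Z\ge(1+\beta)s+2.47s^2. \tag{S13}
$$

*Step 3: an upper bound for the gain.* We remove from $O$, one coordinate at a time, the sections on which rejection is likely. Start from $b^{(0)}=(a,\ldots,a)$. For $i=1,\ldots,m$, put
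$$
p_i(y)=P^{b^{(i-1)}}(\mathcal R^{i,y}),\qquad b_i=\sup\{y\in[a,\tau]:p_i(y)>1/2\},
$$
with $b_i=a$ if the set is empty. Obtain $b^{(i)}$ by replacing the $i$th entry of $b^{(i-1)}$ by $b_i$. Then $O$ is the disjoint union of the slabs $\{Y>b^{(i-1)},\,Y_i\le b_i\}$ and the remainder $\{Y>b\}$, where $b=b^{(m)}$.

Consider the remainder, and let $y>b_j$. Either $y>\tau$, so that $D_j=0$, or $P^b(\mathcal R^{j,y})\le p_j(y)\le1/2$. By the last part of Corollary S1, the remainder contributes at most $P^b(\mathcal R)$ to $U$.

Next consider the contribution of slab $i$ to $U$, per unit length at $Y_i=y\in(a,b_i)$. Write $p=p_i(y)>1/2$. By (S2) and $h\ge7\Lambda(\tau)$,
$$
f(y)/f(a)\le e^{-7(y-a)}\le1-2(y-a).
$$
By (S10), $T(p)/2\ge\beta(1-p)$ and $p-\beta(1-p)\ge1/4$. Thus (S6) shows that target $i$ contributes at most
$$
\{1-2(y-a)\}\{p-\beta(1-p)\}\le p-\beta(1-p)-(y-a)/2. \tag{S14}
$$

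For the other targets, note that $L(D^{i,y})$ is nondecreasing in $y$. Hence
$$
L\ge\int_y^\infty L(D^{i,y'})\frac{g(y')}{\overline G(a)}\,dy'\ge L(D^{i,y})\frac{\overline G(y)}{\overline G(a)} .
$$
By (S9), (S4) and (S10), these targets together contribute at most
$$
\frac{g(y)}{\overline G(a)}U(D^{i,y})
\le\kappa(y)\frac{\overline G(y)}{\overline G(a)}\{C+L(D^{i,y})\}
\le\kappa(y)(C+L)\le\beta+\frac{y-a}2+\frac L2. \tag{S15}
$$
The bounds (S14) and (S15) sum to $(1+\beta)p+L/2$.

Place the slabs end to end by setting $v=\sum_{l<i}(b_l-a)+y-a$ and $p(v)=p_i(y)$. With $v_*=\sum_l(b_l-a)$, we have shown the first of the following relations, and the second is the decomposition of $P^a(\mathcal R)$ over the same sets:
$$
U\le(1+\beta)\Bigl\{\int_0^{v_*}p(v)\,dv+P^b(\mathcal R)\Bigr\}+\frac{v_*L}2,\qquad
s=\int_0^{v_*}e^{-v}p(v)\,dv+e^{-v_*}P^b(\mathcal R).
$$
Let $r(v)=\int_0^ve^{-v'}p(v')\,dv'\le s$. Since $p>1/2$, we have $e^v\le1/\{1-2r(v)\}$. The expression in braces therefore equals
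$$
\int_0^{v_*}e^v\,dr(v)+e^{v_*}\{s-r(v_*)\}\le\int_0^s\frac{dr}{1-2r}=-\tfrac12\log(1-2s)=:\bar s .
$$
The same bound on $e^{v_*}$ gives $v_*/2\le\bar s$. Hence
$$
U\le(1+\beta+L)\bar s. \tag{S16}
$$

*Step 4: comparison.* Since $s\le0.05$,
$$
\bar s\le s+s^2/(1-2s)\le s+1.12s^2\le1.06s .
$$
By (S13) and (S16),
$$
\begin{aligned}
L+Z-U&\ge(1-\bar s)(L+Z)-(1+\beta)\bar s\\
&\ge(1-1.06s)\{(1+\beta)s+2.47s^2\}-(1+\beta)(s+1.12s^2)\\
&=s^2\{2.47(1-1.06s)-2.18(1+\beta)\}\ \ge\ 0.1s^2 .
\end{aligned}
$$
The last step uses $2.47\times0.947>2.33$ and $2.18\times1.013<2.21$. With (S11), this proves $\Delta_m(z;D)\ge0$.

Suppose that equality holds. Then $s=0$, so $U=0$ by (S16) and $L=0$ by (S11). All densities are positive, so $D_j=D_j^*$ almost everywhere on $\{y_{-j}>a\}$. By (S8), $\Delta_{m-1}(y;D^{i,y})=0$ for every $i$ and almost every $y\in(z,a)$. The induction hypothesis then gives agreement almost everywhere on the set where the smallest non-target coordinate lies in $(z,a]$. ∎

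*Proof of Theorem 1.* Proposition S1 with $m=K$ and $z=0$ gives (3) and its equality case. By symmetry, $D^*$ has the same power for every target. For any $D\in\mathcal D_K$,
$$
\sup_\Theta R(\theta;D)\ge\Phi(h_*-c)-W(h_*;D)\ge\Phi(h_*-c)-W(h_*;D^*)=\sup_\Theta R(\theta;D^*).
$$
The second inequality is strict unless $D=D^*$ almost everywhere. This proves unique minimax optimality and shows that the stated prior is least favourable. The same argument for power, at the lower endpoint of $I$, proves the maximin assertion. ∎

## S5. Small offsets and the critical constant

*Proof of Theorem 2.* Put $a=a_2=\tau/2$. For small $\delta>0$, let $\eta=\log\cosh\delta$. In (S1), replace every test with $|B|=2$ by the test that rejects when
$$
\min_{i\in B}y_i\le a-\eta\quad\text{or}\quad\max_{i\in B}y_i\le a+\delta .
$$
Its null acceptance probability is $e^{-2a}(2e^{\eta-\delta}-e^{-2\delta})=1-\alpha$. The resulting closed procedure $D$ therefore belongs to $\mathcal D_K$. Take $\delta$ small enough that $a+\delta<\tau$ and $a-\eta>a_3$.

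For $K=2$, target 1 gains the square $(a,a+\delta]^2$. It loses the strips $(a-\eta,a]\times(a+\delta,\infty)$ and $(a+\delta,\tau]\times(a-\eta,a]$. Since $\eta\sim\delta^2/2$, its change in power is
$$
\frac{\delta^2}2\Bigl\{2f(a)g(a)-f(a)\overline G(a)-g(a)\int_a^\tau f(y)\,dy\Bigr\}+o(\delta^2),
$$
uniformly for $h\in I$. By (S2), the integral is at most $f(a)(1-e^{-a})$. The expression in braces is thus at least
$$
f(a)\overline G(a)\{\kappa(a)(1+\sqrt{1-\alpha})-1\}.
$$
When $\varepsilon<\varepsilon_-$, this is positive and bounded away from zero on $I$.

For $K>2$, the decisions $D_j$ and $D_j^*$ can differ only if some pair $(y_j,y_i)$ lies in the changed region and all larger intersections containing that pair are rejected. Both coordinates then exceed $a_3$. The second requirement is therefore the event
$$
F_{ij}=\Bigl\{\min_{l\in B}y_l\le a_{|B|+2}\text{ for every nonempty }B\text{ disjoint from }\{i,j\}\Bigr\}.
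$$
On $F_{ij}$, all the other coordinates are at most $a_3$. Hence $i$ is unique, and every local test involving one of the other coordinates rejects under both procedures.

The event $F_{ij}$ is independent of $(Y_i,Y_j)$, and its probability under $P_j$ is positive and does not depend on $h$. The change in power is thus $(K-1)P_j(F_{ij})$ times the change for $K=2$. For small $\delta$ it is positive, uniformly over $j$ and $h\in I$. ∎

*Proof of Corollary 1.* As $\alpha\to0$, we have $c'\sim c_2\sim c$ and $\tau\sim\alpha$. By (S3), $\zeta\sim c$. The assertions about $\varepsilon_K$ now follow from (2), noting that $\sup_K\varepsilon_K=2/\zeta$. Taking logarithms in (5) gives $c_2\varepsilon_-+\varepsilon_-^2/2\to\log2$. Hence $\varepsilon_-\to0$ and $c\,\varepsilon_-\to\log2$. ∎
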